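# Minimax Tracking Rates for Locally Differentially Private Distributed Online Convex Learning over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed online learning allows a network to maintain a model that fits all the data received so far. This can be done with vanishing error while each learner spends a finite local differential privacy budget over an infinite horizon. For general convex objectives, however, the best possible speed has been unknown. We study this question for smooth convex losses in fixed dimension $n$ on any strongly connected directed graph. Up to logarithmic factors, the optimal instantaneous regret is $1/t$ when $n\le2$. It is polynomially larger for every $n\ge3$, even with i.i.d. data. For i.i.d. data and $n\ge4$, the optimal rate is $t^{-(3n-2)/(4n-4)}$; for $n=3$ we place it between $t^{-9/10}$ and $t^{-7/8}$. For arbitrary streams and every $n\ge2$, it is $t^{-1/(1+q)}$, where $q=1-\min_{0\le r<n}(2+2^{-r})/(n+1-r)$. The lower bounds hold even for a trusted curator, while the upper bounds require no trust among learners. We also determine all the corresponding exponents under concentrated differential privacy, where the critical dimension is four.

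## I. Introduction

In distributed online learning, data arrive continually at several learners, and the minimizer of their common empirical risk moves with every arrival. Following it requires communication that never stops. Each message may reveal something about an old record, so a fixed privacy budget has to last for infinitely many messages.

Chen and Wang [1] showed that this requirement is compatible with exact convergence over directed graphs. Their gradient-tracking algorithm is designed to follow the running empirical minimizer under local differential privacy (LDP) with a finite cumulative budget. For general convex objectives, they bound the population risk gap by $O(t^{-(1-v)})$ with $v>1/2$. Their companion paper [2] treats undirected graphs and measures tracking by the *instantaneous regret*, the suboptimality of the current estimate for the current empirical risk. Neither paper determines how much speed privacy must cost.

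Optimal rates are known when only one model is released, both with a trusted curator [3] and, for approximate privacy, without one [4], [5]. In fixed dimension, a single release has empirical error of order $1/t$. These results do not settle the tracking problem. Even an exact minimizer of the population risk can have instantaneous regret of order $t^{-1/2}$.

The closest work on repeated releases is by Kasiviswanathan, Nissim, and Jin [6]. With a trusted curator, they obtain the rate $t^{-2/3}$ for convex losses under approximate privacy by periodic recomputation. The same method gives $t^{-1/2}$ under pure privacy. They obtain better rates for least squares and strongly convex losses, and regularized losses are also studied in [7]. Jain et al. [8] proved that continual release has a polynomial cost for certain problems whose dimension grows with the horizon. Continual release with relative error is studied in [9]. To our knowledge, it was not known whether convex learning in a fixed dimension has any polynomial cost.

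This paper shows that it does and computes the cost. The contributions are as follows.

- Under pure LDP, tracking is as accurate as a single release, up to logarithmic factors, if and only if $n\le2$. This holds both for i.i.d. data and for arbitrary streams.
- We determine the minimax dependence on time and on the privacy budget, up to logarithmic factors, for both data models and for both pure and concentrated privacy. One case keeps a gap: i.i.d. data under pure privacy with $n=3$.
- The upper bounds hold on every strongly connected directed graph, with prescribed individual budgets and an infinite horizon. The lower bounds hold for every algorithm, including a trusted curator.

**Table I.** The optimal instantaneous regret is $t^{-\beta}$, up to logarithmic factors, with $\beta$ as follows.

| | $n\le2$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n\to\infty$ |
|---|---|---|---|---|---|---|
| Pure, i.i.d. | 1 | in [7/8, 9/10] | 5/6 | 13/16 | 4/5 | 3/4 |
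| Pure, arbitrary | 1 | 4/5 | 5/7 | 2/3 | 12/19 | 1/2 |
| Concentrated, i.i.d. | 1 | 1 | 1 | 21/22 | 13/14 | 5/6 |
| Concentrated, arbitrary | 1 | 1 | 1 | 12/13 | 7/8 | 2/3 |

Several ingredients come from earlier work. We use binary-tree aggregation in time [10], [11], the low sensitivity of gradient differences [12], and the principle of shrinking a convex region using noisy function values [13]. One step of Lemma 4 adapts the overlap property of Macbeath regions [14]. Slowly changing Gibbs measures appear in private online learning [15]. Reading old records through later data follows [8]. The main new ingredients are two bounds on the number of locations needed to follow a moving convex minimizer, and the hard instances that match them.

Sec. II states the problem and Sec. III gives the algorithm. Sec. IV presents the upper and lower bounds, Sec. V proves privacy, and Sec. VI concludes. The longer proofs are in the Appendix.

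## II. Preliminaries and Problem Statement

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\Theta$ for the closed unit ball of $\mathbb R^n$, $e_j$ for the coordinate vectors, and $[x]_+=\max\{x,0\}$. A convex body is a compact convex set with nonempty interior. Sums and differences of sets are taken elementwise. An origin-symmetric convex body $E$ is the unit ball of a norm $\|\cdot\|_E$.

The letters $C$ and $c$ denote positive constants that depend only on $n$ and the number $m$ of learners. They may change from line to line. We write $\asymp$ for equality up to such constants.

### B. Network model

In each time step, every learner receives one record and may send a message along each outgoing edge of a directed graph on $[m]=\{1,\dots,m\}$.

**Assumption 1.** The graph is strongly connected.

A labeled message that is forwarded by every recipient therefore reaches all learners within $m$ steps. This is the only property of the graph that we use.

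### C. Local differential privacy

**Definition 1.** Two streams of learner $i$ are *adjacent* if they differ in one record.

**Definition 2.** A random object generated from a stream is *$(\epsilon,p)$-private*, where $p\in\{1,2\}$, if its laws $\mathbb P,\mathbb P'$ under any two adjacent streams satisfy the following.

- For $p=1$ (pure privacy), $\mathbb P\le e^{\epsilon}\mathbb P'$.
- For $p=2$ (concentrated privacy [16]), their Rényi divergence of each order $\gamma>1$ is at most $\gamma\epsilon^2/2$.

Learner $i$ is *$(\epsilon_i,p)$-LDP* if the infinite transcript of its communication is $(\epsilon_i,p)$-private, however the other learners behave.

The case $p=1$ is the notion used in [1], [2]. We assume that $\epsilon=\min_i\epsilon_i\le1$ is known to all learners.

### D. LDP approach for distributed online learning

Learner $i$ receives the record $\xi_{i,t}$ at time $t\ge1$.

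**Assumption 2.** Each loss $l(\cdot,\xi)$ is convex and differentiable on $\Theta$. Its gradient has norm at most $1$ and is $1$-Lipschitz.

We identify a record with its loss and allow all losses satisfying Assumption 2. Subtracting constants, we may take $l(0,\xi)=0$. Define

$$S_t(\theta)=\frac1m\sum_{i=1}^m\sum_{s=1}^t l(\theta,\xi_{i,s}),\qquad S_t^*=\min_\Theta S_t .$$

The empirical risk is $S_t/t$, and the instantaneous regret of $\theta\in\Theta$ is

$$\mathrm{Reg}_t(\theta)=\frac{S_t(\theta)-S_t^*}{t}.$$

Privacy is always required for all streams. Accuracy is studied in two models.

- **Model I.** All records are independent, and those of learner $i$ have an unknown law $\mathcal P_i$. This is the sampling model of [1], [2].
- **Model A.** The streams are arbitrary fixed sequences.

Set

$$
\begin{aligned}
H_t&=\sqrt t,& q&=\Big[1-\frac{2p}{n}\Big]_+&&\text{in Model I},\\
H_t&=t,& q&=\Big[1-\min_{r\in\{0,\dots,n-1\}}\frac{2p+2^{-r}}{n+1-r}\Big]_+&&\text{in Model A}.
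\end{aligned}\tag{1}
$$

In both models, $q=0$ exactly when $n\le2p$. The rate that we establish is

$$\mathcal R_t=\frac{(1+\epsilon H_t)^{q/(p+q)}}{\epsilon t}.\tag{2}$$

## III. Online Tracking with LDP

### A. Recomputation pays for every refresh

Suppose that the empirical problem is solved afresh $L$ times between times $T$ and $2T$. Dividing the budget among these solutions produces an error of order $L^{1/p}/\epsilon$ in $S_t$. Staleness adds an error of order $T/L$. Balancing the two gives the recomputation rates quoted in Sec. I.

Two observations reduce this cost. Returning to a previously used location is almost free under tree aggregation. Moreover, at distance $h$ from such a location, a smooth loss differs from its old tangent plane by only $O(h^2)$. The algorithm below chooses locations that can be reused at all scales, which replaces $L^{1/p}$ by $L^{q/p}$.

### B. LDP design for online tracking

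**Parameters.** Epoch $b\ge1$ consists of the times $T\le t<2T$, where $T=2^b$. Let

$$\eta=\frac1{1024(n+1)},\qquad k_*=b+\lceil\log_2(4n/\eta)\rceil,$$

$$L=(1+\epsilon H_T)^{p/(p+q)},\qquad B=A_1b^{n+3}L^q .$$

Let $\tau$ be the least power of two that is at least $A_2b^{n+9}L^{q/p}/\epsilon$. The constants $A_1\ge1$ and $A_2\ge4m$ depend only on $m$ and $n$, and are fixed in the proof of Theorem 1. Note that

$$H_T/\tau\le L.\tag{3}$$

**A tree of tangent planes.** For $x\in\Theta$, obtain $x^{(k)}\in\Theta$ by rounding every coordinate toward zero to a multiple of $2^{-k}$. In particular, $x^{(-1)}=0$.

A *node* of level $k\in\{0,\dots,k_*\}$ is a pair $(k,y)$ with $y\in\Theta\cap2^{-k}\mathbb Z^n$. Its *weight* is $4^{-pk}$. Writing $y^-=y^{(k-1)}$, define

$$J_{k,y}f=\Big(f(y)-f(y^-)-\langle\nabla f(y^-),y-y^-\rangle,\ \ 2^{-k}\big(\nabla f(y)-\nabla f(y^-)\big)\Big).$$

There is also a root node of weight $1$, with $J_{\rm root}f=\nabla f(0)$. Since $\|y-y^-\|\le\sqrt n\,2^{-k}$, every loss $f$ satisfies

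$$\|J_{k,y}f\|_1\le2n\,4^{-k},\qquad\|J_{\rm root}f\|_1\le2n.\tag{4}$$

For $x\in\Theta\cap2^{-k_*}\mathbb Z^n$, we have

$$f(x)=\langle J_{\rm root}f,x\rangle+\sum_{k=0}^{k_*}\Big\langle J_{k,x^{(k)}}f,\ \big(1,\,2^k(x-x^{(k)})\big)\Big\rangle.\tag{5}$$

Indeed, the $k$th summand is the difference, evaluated at $x$, between the tangent planes at $x^{(k)}$ and $x^{(k-1)}$, so the sum telescopes. Every coefficient multiplying an entry of $J$ in (5) has absolute value at most $1$.

**Private evaluation.** Consider the dyadic intervals $I=\{j2^k+1,\dots,(j+1)2^k\}\subseteq[1,2T]$. For each interval and each node, learner $i$ has a table entry $\sum_{s\in I}J\,l(\cdot,\xi_{i,s})$, perturbed by independent noise in every coordinate. The noise is Laplace with parameter $\nu_i$ if $p=1$, and Gaussian with standard deviation $\nu_i$ if $p=2$, where

$$\nu_i=\frac{4n\,\big(b(b+1)(b+2)B\big)^{1/p}}{\epsilon_i}.\tag{6}$$

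An entry is generated when it is first needed and is reused for the rest of the epoch.

To evaluate its cumulative loss at $x$ and time $s<2T$, learner $i$ splits $[1,s]$ into at most $b+1$ dyadic intervals and substitutes the table entries into (5). Denote the result by $\tilde S_{i,s}(x)$. The nodes used in this evaluation are said to be *opened*.

**A lattice adapted to a convex body.** Let $E\subseteq2\Theta$ be an origin-symmetric convex body, and put $V_1=\mathbb R^n$. For $j=1,\dots,n$, choose $u_j\in E\cap V_j$ with the largest sup norm. Call this norm $d_j$, and let $\kappa(j)$ be a coordinate attaining it. Set

$$V_{j+1}=\{x\in V_j:x_{\kappa(j)}=0\}.$$

Let $\rho_j$ be the largest integer power of two not exceeding $\eta d_j/n$, and define

$$\Lambda(E)=\{x:\ x_{\kappa(j)}\in\rho_j\mathbb Z\ \text{ for all }j\}.$$

The *type* of the lattice is $(\kappa,\rho_1,\dots,\rho_n)$. All ties, here and below, are broken by a common fixed rule.

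---

**Algorithm 1** (learner $i$)

The initial estimate is $0$. An epoch with $\tau>T$ is idle. In every other epoch, perform the following search at each *checkpoint* $s=T,T+\tau,\dots,2T-\tau$.

1. Set $P=\Theta$.
2. For each *height* $\lambda=4T,2T,\dots,\tau$:
   - (a) Set $X=P\cap\Lambda(P-P)$. Abandon the epoch if $P$ is not a convex body, if $X$ is empty, or if $X\not\subseteq2^{-k_*}\mathbb Z^n$.
   - (b) Abandon the epoch if evaluating $X$ would raise the total weight of the distinct nodes opened in this epoch above $B$.
   - (c) Send $(\tilde S_{i,s}(x))_{x\in X}$ and forward the lists of the other learners. After $m$ steps, form $\tilde S_s=\frac1m\sum_j\tilde S_{j,s}$ on $X$.
   - (d) Let $\hat z$ minimize $\tilde S_s$ on $X$, and let $Q$ be the convex hull of $\{x\in X:\tilde S_s(x)\le\tilde S_s(\hat z)+\lambda/4\}$. Replace $P$ by $\Theta\cap\big(\hat z+16(Q-Q)\big)$.
3. Replace the estimate by $\hat z$.

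The output $\theta_{i,t}$ is the estimate held at time $t$.

---

A search takes at most $m(b+3)\le\tau$ steps, so searches do not overlap. When all learners follow the algorithm, they compute the same sets and the same estimates.

## IV. Online Learning Accuracy Analysis

### A. Supporting lemmas

Fix an epoch that is not idle. For $T\le s\le2T$, define

$$K_s(\lambda)=\{x\in\Theta:S_s(x)\le S_s^*+\lambda\},\qquad D_s(\lambda)=K_s(\lambda)-K_s(\lambda).$$

For $\gamma\ge1$, convexity shows that $K_s(\gamma\lambda)$ lies in the $\gamma$-fold dilation of $K_s(\lambda)$ about a minimizer. Hence

$$D_s(\gamma\lambda)\subseteq\gamma D_s(\lambda),\qquad\operatorname{vol}K_s(\gamma\lambda)\le\gamma^n\operatorname{vol}K_s(\lambda).\tag{7}$$

Also $K_s(4T)=\Theta$.

**Lemma 1.** The lattice $\Lambda(E)$ has the following properties.

(i) Every translate of $\eta E$ contains a lattice point.

(ii) For $\gamma\ge1$, every translate of $\gamma E$ contains at most $C\gamma^n$ lattice points.

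(iii) Every $x\in V_j$ satisfies $\|x\|\le C\rho_j\|x\|_E$.

*Proof.* Starting from any point, successively add multiples of $u_1,\dots,u_n$ so that coordinate $\kappa(j)$ becomes a multiple of $\rho_j$. Step $j$ preserves the coordinates fixed earlier and needs a coefficient of size at most $\rho_j/d_j\le\eta/n$. This proves (i).

If two points of a translate of $\gamma E$ agree in coordinates $\kappa(1),\dots,\kappa(j-1)$, they differ by at most $2\gamma d_j\le C\gamma\rho_j$ in coordinate $\kappa(j)$. Counting one coordinate at a time proves (ii). Finally, $\|x\|\le\sqrt n\,d_j\|x\|_E$ on $V_j$, which proves (iii). ∎

**Lemma 2.** Suppose that a stage of the search starts with a convex body $P$ satisfying

$$K_s(\lambda)\subseteq P\subseteq\Theta,\qquad E:=P-P\subseteq32D_s(\lambda).\tag{8}$$

Then step 2(a) does not abandon the epoch, $\rho_j\ge\eta\lambda/(4nT)$ for every $j$, and there is a lattice point $z$ with

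$$z+\eta E\subseteq K_s(\lambda).\tag{9}$$

If also $|\tilde S_s-S_s|\le\lambda/16$ on $X$, then $\hat z\in K_s(\lambda/2)$, and the updated $P$ satisfies (8) at height $\lambda/2$.

*Proof.* By (7), $E\supseteq D_s(\lambda)\supseteq\frac{\lambda}{2T}\Theta$. This gives the bound on $\rho_j$, and thus $\rho_j\ge2^{-k_*}$.

Write $K=K_s(\lambda/8)$ and $D=K-K$, and let $g$ be the centroid of $K$. The classical inclusion $-(K-g)\subseteq n(K-g)$, valid for every convex body [17], implies $g+D/(n+1)\subseteq K$. By (7) and (8), $E\subseteq256D$, so $\eta E\subseteq D/(4n+4)$. Consequently,

$$\tfrac12(x+g)+2\eta E\subseteq K\qquad\text{for all }x\in K.$$

By Lemma 1(i), $\frac12(x+g)+\eta E$ contains a lattice point $z$, and then $z+\eta E\subseteq K$. This proves (9) and shows that $X\cap K$ is nonempty.

Under the error bound, we have

$$S_s^*-\lambda/16\le\tilde S_s(\hat z)\le S_s^*+3\lambda/16.$$

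It follows that $X\cap K\subseteq Q\subseteq K_s(\lambda/2)$. The preceding paragraph now gives $\frac12(K+g)\subseteq Q+D/8$, and therefore $D/2\subseteq(Q-Q)+D/4$. Comparing support functions yields $D\subseteq4(Q-Q)$. Hence

$$D_s(\lambda/2)\subseteq16(Q-Q)\subseteq16D_s(\lambda/2).$$

Since $\hat z\in K_s(\lambda/2)$, both parts of (8) follow for the updated set. ∎

An *accurate run* is a run of the epoch with step 2(b) omitted, in which every value $\tilde S_s(x)$ has error at most $\tau/16$. By induction, (8) holds throughout an accurate run.

Fix a height and a lattice type. Let $\mathcal X$ be the union of the sets $X$ over all checkpoints using that type at that height. Let $\mathcal N_k$ be the number of distinct points $x^{(k)}$ with $x\in\mathcal X$.

**Lemma 3.** In Model I, the following holds with probability at least $1-1/T$ over the data. For every accurate run, height, type, and level,

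$$\mathcal N_k\le C\min\{bL,\ 2^{kn}\}.$$

*Proof.* See Appendix A. ∎

**Lemma 4.** In Model A, for every accurate run, height, type, and level,

$$\mathcal N_k\le C\,L^{1-2^{-r}}\,2^{k(n-r)2^{-r}},\qquad r=0,\dots,n.$$

*Proof.* See Appendix B. ∎

### B. Online learning accuracy analysis

**Theorem 1.** Under Assumptions 1 and 2, in either model and for $p\in\{1,2\}$, Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Reg}_t(\theta_{i,t})\le C\ln^{n+9}(2t)\,\mathcal R_t$$

for all $i\in[m]$ and $t\ge1$.

*Proof.* 1) *The weight limit.* We claim that Lemmas 3 and 4 imply

$$4^{-pk}\mathcal N_k\le CbL^q.\tag{10}$$

If $n\le2p$, this follows from $\mathcal N_k\le C2^{kn}$. Suppose that $n>2p$. In Model I, take the geometric mean of the two bounds in Lemma 3 with weights $1-2p/n$ and $2p/n$.

In Model A, the numbers $\gamma_r=(n-r)2^{-r}$ decrease from $n$ to $0$. Choose $r<n$ with $\gamma_r\ge2p\ge\gamma_{r+1}$. The points $(\gamma_r,1-2^{-r})$ and $(\gamma_{r+1},1-2^{-r-1})$ both lie on the line

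$$\gamma\longmapsto1-\frac{\gamma+2^{-r}}{n+1-r}.$$

Its value at $2p$ is at most $q$. A weighted geometric mean of the bounds for $r$ and $r+1$ therefore gives (10).

There are at most $Cb$ heights, $Cb^n$ types, and $Cb$ levels. Thus an accurate run opens nodes of total weight at most $Cb^{n+3}L^q$. Choose $A_1$ so that this is at most $B$.

2) *The noise.* For the analysis, draw the noise of all table entries in advance. There are at most $CT^{n+1}$ scalar noise variables. With probability at least $1-1/T$, all of them are at most $Cb\max_i\nu_i$ in absolute value.

An evaluation combines at most $Cb^2$ of these variables with coefficients bounded by $1$. By (6), its error is at most $CA_1b^{n+9}L^{q/p}/\epsilon$. Choose $A_2$ so that this is at most $\tau/16$. With probability at least $1-2/T$, the epoch is then not abandoned, and the search at each checkpoint $s$ returns a point of $K_s(\tau/2)$.

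3) *Times between checkpoints.* Let $t\in[T,2T)$ with $b\ge2$; smaller $t$ are trivial. The parameter $\tau$ is nondecreasing across epochs. If this epoch or the preceding one is idle, then $\tau>T/2$, and $t\,\mathrm{Reg}_t\le2t\le8\tau$ everywhere on $\Theta$.

Otherwise, except with probability $C/T$, the current estimate comes from a successful search at a checkpoint $s\ge t-2\tau$. The function $S_t-S_s$ is $(t-s)$-Lipschitz, so

$$t\,\mathrm{Reg}_t(\theta_{i,t})\le\tau/2+2(t-s)\le5\tau.$$

The exceptional event adds at most $C$ to the expectation. Finally, $\tau/t\le Cb^{n+9}\mathcal R_t$. ∎

### C. Matching lower bounds

Label the learners so that $\epsilon_1=\epsilon$. A *private tracker* is any randomized procedure that computes $\theta_t\in\Theta$ from all records up to time $t$, and whose output sequence is $(\epsilon,p)$-private with respect to the stream of learner 1. This includes a trusted curator. It also includes the published or unpublished estimates of any learner other than learner 1 in any LDP protocol.

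**Theorem 2.** In Model I, suppose that $(n,p)\ne(3,1)$. For every $T\ge T_0(m,n,\epsilon)$ and every private tracker, there are laws $\mathcal P_i$ and a time $t\in(T,2T]$ such that

$$\mathbb E\,\mathrm{Reg}_t(\theta_t)\ge c\,\mathcal R_T/\ln^nT.$$

For $(n,p)=(3,1)$, the same bound holds with $q=1/4$ in (2) in place of $q=1/3$.

*Proof.* See Appendices C and D. ∎

**Theorem 3.** In Model A, for all $n$ and $p$, every $T\ge T_0(m,n,\epsilon)$, and every private tracker, there are streams and a time $t\in(T,2T]$ such that

$$\mathbb E\,\mathrm{Reg}_t(\theta_t)\ge c\,\mathcal R_T.$$

*Proof.* See Appendices C and E. ∎

**Remark 1.** Theorem 2 requires no drift in the data. Sampling fluctuations move two coordinates of the empirical minimizer as a planar random walk. A jointly convex objective makes the remaining coordinates oscillate rapidly as functions of those two. The minimizer then visits many separated locations, and each location tests a different bit of the private records.

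## V. Local Differential-Privacy Analysis

**Theorem 4.** Under Assumption 2, learner $i$'s implementation of Algorithm 1 is $(\epsilon_i,p)$-LDP over the infinite horizon. This remains true if it publishes all its estimates.

*Proof.* Everything that learner $i$ sends or publishes is a function of its incoming messages and of the table entries generated so far. It therefore suffices to treat these entries as adaptively requested outputs.

Fix two adjacent streams. Along a given history, let $\Delta_j$ be the difference between the noiseless values of the $j$th scalar entry, divided by its noise scale.

In epoch $b$, the changed record belongs to at most $b+2$ dyadic intervals. Step 2(b) limits the opened weight to $B$, whatever messages arrive. By (4) and (6), the entries of this epoch contribute at most

$$\frac{(b+2)(4n)^pB}{\nu_i^p}=\frac{\epsilon_i^p}{b(b+1)}$$

to $\sum_j|\Delta_j|^p$. Thus $\sum_j|\Delta_j|^p\le\epsilon_i^p$ along every history.

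Let $Z_J$ be the log-likelihood ratio of the first $J$ entries. For $p=1$, we have $|Z_J|\le\sum_j|\Delta_j|\le\epsilon_i$. For $p=2$ and $\gamma>1$, the process

$$\exp\Big((\gamma-1)Z_J-\tfrac12\gamma(\gamma-1)\sum_{j\le J}\Delta_j^2\Big)$$

is a mean-one martingale under the first stream, as in [18]. The Rényi divergence of order $\gamma$ is therefore at most $\gamma\epsilon_i^2/2$. Both bounds are uniform in $J$ and pass to the infinite transcript. ∎

## VI. Conclusions

A finite privacy budget permits convergence, but for general convex objectives it slows tracking polynomially once the dimension exceeds two, or four under concentrated privacy. We have determined this slowdown for i.i.d. data and for arbitrary streams, except for i.i.d. data under pure privacy in dimension three. Wherever the bounds match, a fixed directed network of mutually distrustful learners attains the same exponent as a trusted curator.

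The algorithm is intended to establish these limits. Its constants grow rapidly with $n$, and we have not optimized their dependence on $m$. We also leave open the exact exponents for nonsmooth losses and the lower bounds under $(\epsilon,\delta)$-privacy.

## Appendix

### A. Proof of Lemma 3

The bound $\mathcal N_k\le C2^{kn}$ is immediate. It remains to show that $|\mathcal X|\le CbL$.

The functions $f_t=S_t-S_{t-1}$ are i.i.d., bounded by $1$, and $1$-Lipschitz. Let $F$ be their mean and $F^*=\min_\Theta F$.

Fix a height $\lambda$. Let $\mu_t$ be the probability measure with density $\exp((\Psi_t-S_t)/\lambda)$ relative to the uniform law on $\Theta$, where $\Psi_t$ is the normalizing constant. We write $\mu_t(f)$ for the integral of $f$. By (7), $K_t(\lambda)$ occupies at least a fraction $(\lambda/4T)^n$ of $\Theta$. Together with the nonnegativity of relative entropy, this gives

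$$S_t^*\le\mu_t(S_t)\le\Psi_t\le S_t^*+Cb\lambda.\tag{11}$$

**1) The epoch has few phases.** Put $t_0=T$, and let $t_{j+1}$ be the first $t>t_j$ with $\mathrm{KL}(\mu_{t_j}\|\mu_t)>1/8$. Call the intervals $[t_j,t_{j+1})$ phases. Let $J$ be the last index with $t_J\le2T$.

For $t_j<t\le t_{j+1}$, set $\bar\mu_t=\mu_{t_j}$. This measure is determined by the data before time $t$. With $U=C\sqrt{bT}$, the following bounds hold with probability at least $1-1/T$, simultaneously for all heights and all $s\in[T,2T]$:

$$\sup_\Theta|S_s-sF|\le U,\qquad\sum_{t=T+1}^s\bar\mu_t(f_t-F)\le U.\tag{12}$$

The first follows from Hoeffding's inequality on a $1/T$-net, and the second from Azuma's inequality. By (11) and (12),

$$|\Psi_s-sF^*|\le U+Cb\lambda,\qquad\mu_s(F)\le F^*+\frac{2U+Cb\lambda}{T}.$$

Now sum the identity $\lambda\,\mathrm{KL}(\mu_s\|\mu_t)=\mu_s(S_t-S_s)-\Psi_t+\Psi_s$ over the completed phases. This yields

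$$\frac{J\lambda}8\le\sum_{t=T+1}^{t_J}\bar\mu_t(f_t)-\Psi_{t_J}+\Psi_T\le C(U+b\lambda).$$

By (3), there are at most $Cb(1+\sqrt T/\lambda)\le CbL$ phases.

**2) Each phase uses boundedly many points.** We have

$$\int_\Theta e^{-(S_t-S_t^*)/\lambda}\,dx\ge e^{-1}\operatorname{vol}K_t(\lambda).$$

Thus the Lebesgue density of $\mu_t$ is at most $e/\operatorname{vol}K_t(\lambda)$. By (7), for $\gamma\ge1$,

$$\mu_t\big(\Theta\setminus K_t(\gamma\lambda)\big)\le e\int_\gamma^\infty u^ne^{-u}\,du.$$

Fix $\gamma=\gamma(n)$ so that the right side is at most $1/10$.

Let $s,t$ belong to the same phase. By Pinsker's inequality, $\mu_s$ and $\mu_t$ are within $1/2$ in total variation. Hence $G=K_s(\gamma\lambda)\cap K_t(\gamma\lambda)$ satisfies $\mu_t(G)\ge3/10$. The density bound and (7) give

$$\operatorname{vol}G\ge c\operatorname{vol}K_t(\gamma\lambda).$$

In any direction, the volume of a convex body is at least $1/n$ times its width times its largest perpendicular section. This follows by taking two cones over that section. Applying this to $K_t(\gamma\lambda)$ shows that its width is at most $C$ times that of $G$ in every direction. Therefore

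$$D_t(\gamma\lambda)\subseteq C(G-G)\subseteq CD_s(\gamma\lambda).$$

Suppose that $s,t$ are checkpoints using the given type, with sets $P_s,P_t$ and $E_s=P_s-P_s$. Since $G$ is nonempty, (7) and (8) imply $P_t\subseteq x_s+CE_s$, where $x_s$ is a fixed minimizer of $S_s$. Fix $s$ and apply Lemma 1(ii). The whole phase contributes at most $C$ points to $\mathcal X$. ∎

### B. Proof of Lemma 4

Consider only the checkpoints that use the given type at height $\lambda$. For each such $s$, write $P_s,E_s$ for the sets in (8), and choose a lattice point $z_s$ satisfying (9). Call $z_s$ its *anchor*.

**1) It suffices to count anchors.** Suppose that $s<t$ and $z_s=z_t=z$. For $v\in\eta E_t$, convexity of $S_t-S_s$ gives

$$S_s(z+v)+S_s(z-v)-2S_s(z)\le S_t(z+v)+S_t(z-v)-2S_t(z)\le2\lambda.$$

Since $S_s(z)\le S_s^*+\lambda$, it follows that $z+v\in K_s(4\lambda)$. Thus $\eta E_t\subseteq4E_s$, and $P_t\subseteq z+(4/\eta)E_s$.

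Take $s$ to be the first checkpoint with anchor $z$. By Lemma 1(ii), all checkpoints with this anchor together contribute at most $C$ points to $\mathcal X$.

**2) Anchors in a slice move slowly.** Fix $j$, and suppose that $z_s-z_t\in V_j$. Since $S_s(z_s)\le S_s(z_t)+\lambda$ and $S_t-S_s$ is $|t-s|$-Lipschitz,

$$S_t(z_s)\le S_t^*+2\lambda+|t-s|\,\|z_s-z_t\|.$$

By (7), (8), and Lemma 1(iii),

$$\|z_s-z_t\|_{E_t}\le2+\frac{C\rho_j|t-s|}{\lambda}\,\|z_s-z_t\|_{E_t}.$$

If $|t-s|\le c\lambda/\rho_j$, this forces $z_s\in z_t+4E_t$. So each coset of $V_j$ contains at most $C$ anchors from any time window of length $c\lambda/\rho_j$.

Because $\rho_j\ge c\lambda/T$, the epoch is covered by at most $CT\rho_j/\lambda\le CL\rho_j$ such windows. Put $W_0=1$ and $W_j=(\rho_1\cdots\rho_j)^{-1}$. At most $CW_{j-1}$ cosets of $V_j$ contain lattice points of $\Theta$. We conclude that

$$\mathcal N_k\le|\mathcal X|\le CL\rho_jW_{j-1}=CL\,\frac{W_{j-1}^2}{W_j},\qquad j=1,\dots,n.\tag{13}$$

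**3) Eliminating the shape.** As $x$ ranges over $\mathcal X$, coordinate $\kappa(j)$ of $x^{(k)}$ takes at most $3\min\{\rho_j^{-1},2^k\}$ values. Hence

$$\mathcal N_k\le CW_r\,2^{k(n-r)}.\tag{14}$$

Raise (13) to the power $2^{r-j}$ for $j=1,\dots,r$, and multiply these inequalities with (14). All the factors $W_j$ cancel, leaving

$$\mathcal N_k^{\,2^r}\le CL^{2^r-1}2^{k(n-r)}.$$

Taking the $2^r$th root proves the lemma. ∎

### C. Tools for the lower bounds, and the case $n\le2p$

Let $Y=(\theta_1,\dots,\theta_{2T})$. If two streams of learner 1 differ in at most $N$ of their first $2T$ records, group privacy bounds the KL divergence between the corresponding laws of $Y$. The bound is $N\epsilon$ for $p=1$ and $N^2\epsilon^2/2$ for $p=2$ [16]. In both cases it is at most $(N\epsilon)^p$.

**Lemma 5.** Let $\sigma=(\sigma_v)$ be finitely many independent uniform signs. Suppose that only $N$ specified records of learner 1 depend on $\sigma$, and that all other records up to time $2T$ are fixed. There are numbers $\iota_v\ge0$ with

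$$\sum_v\iota_v^2\le(N\epsilon)^p/2$$

such that every guess of $\sigma_v$ based on $Y$ errs with probability at least $1/2-\iota_v$.

*Proof.* Let $\iota_v^2=I(\sigma_v;Y)/2$, where $I$ denotes mutual information. Independence and the convexity of KL divergence give $\sum_vI(\sigma_v;Y)\le I(\sigma;Y)\le(N\epsilon)^p$. The error bound is Pinsker's inequality applied to the joint law of $(\sigma_v,Y)$ and the product of its marginals. ∎

**The case $n\le2p$.** Let $\sigma$ be one uniform sign. At each time, learner 1 receives the loss $\sigma\langle e_1,\theta\rangle$ with probability $1/(2\epsilon T)$. All other losses are zero.

The number $N$ of nonzero losses up to time $2T$ has mean $1/\epsilon$ and second moment at most $2/\epsilon^2$. By the Paley–Zygmund and Markov inequalities, $1/(2\epsilon)\le N\le16/\epsilon$ with probability at least $1/16$.

Condition on any such set of arrival times. The two laws of $Y$ have KL divergence at most $256$, so the Bretagnolle–Huber inequality shows that every guess of $\sigma$ errs with probability at least $e^{-256}/4$. In particular, $\sigma\langle e_1,\theta_{2T}\rangle\ge0$ with at least this probability. On that event, $S_{2T}(\theta_{2T})-S_{2T}^*\ge N/m$.

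Thus $\mathbb E\,\mathrm{Reg}_{2T}(\theta_{2T})\ge c/(\epsilon T)$. Fixing $\sigma$ proves Theorem 2 in this case. Fixing the arrival times as well proves Theorem 3.

**A bump function.** In the remaining proofs, $n>2p$. Fix a smooth function $\psi$ on $\mathbb R^n$, supported in $\{\|z\|\le1/2\}$, such that

$$\psi(z)=az_n\ \text{ for }\|z\|\le\tfrac14,\qquad\|\nabla\psi\|\le\tfrac14,\qquad\|\nabla^2\psi\|\le\tfrac12,$$

where $0<a\le1/16$ is a constant. A small multiple of $z_n$ times a smooth cutoff has these properties.

### D. Proof of Theorem 2 for $n>2p$

**1) The distributions.** Put $n'=\max\{n,4\}$ and $q'=(n-2p)/n'$. Then $q'=q$ unless $(n,p)=(3,1)$, where $q'=1/4$. Define $h,\Omega,N,\varpi$ by

$$h^{-(n'-2+n/p)}=\epsilon\sqrt T,\qquad\Omega=h^{1-n'/2},\qquad N=\frac{c_0h^{-n/p}}{\epsilon\ln^nT},\qquad\varpi=\frac NT,$$

where $c_0\le1$ is a small constant chosen below. For large $T$, we have $\Omega\ge1$, $N\Omega^2\le\sqrt T$, and $h^{-n}\le\sqrt T$. As $T\to\infty$, we have $h\to0$ and

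$$Nh^2=\frac{c_0(\epsilon\sqrt T)^{q'/(p+q')}}{\epsilon\ln^nT}\longrightarrow\infty.\tag{15}$$

Write $\theta=(y,x)\in\mathbb R^2\times\mathbb R^{n-2}$. Choose the following parameters independently:

- frequencies $\omega_1,\dots,\omega_{n-2}$ uniform on $[-\Omega/2,\Omega/2]^2$;
- phases $\phi_1,\dots,\phi_{n-2}$ uniform on $[0,2\pi]$;
- a uniformly shifted copy of the grid $h\mathbb Z^n$, with independent uniform signs $\sigma_v$ at its sites $v\in2\Theta$.

Define

$$\varphi_j(y)=\frac{\sin(\langle\omega_j,y\rangle+\phi_j)}{4n},\qquad g_\sigma(\theta)=\frac{h^2}4\sum_v\sigma_v\,\psi\Big(\frac{\theta-v}h\Big),$$

$$f_0(\theta)=\frac{2\|y\|^2}{\sqrt T}+\frac\varpi2\|x-\varphi(y)\|^2 .$$

The map $\varphi$ and its first two derivatives have norms at most $1/4$, $\Omega/4$, and $\Omega^2/4$, respectively. On $\Theta$, the second derivative of $\frac12\|x-\varphi(y)\|^2$ in direction $(\dot y,\dot x)$ is

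$$\|\dot x-\nabla\varphi\,\dot y\|^2-\big\langle x-\varphi,\nabla^2\varphi[\dot y,\dot y]\big\rangle\ \ge\ \tfrac12\|\dot x\|^2-\tfrac12\Omega^2\|\dot y\|^2.$$

Since $\varpi\Omega^2\le T^{-1/2}$, the function $f_0$ is $(\varpi/2)$-strongly convex in the norm

$$\|(y,x)\|_\Omega=\big(\Omega^2\|y\|^2+\|x\|^2\big)^{1/2},$$

which dominates the Euclidean norm. Its gradient and Hessian are $O(T^{-1/2})$.

Every learner other than learner 1 always receives $f_0$. At time $t$, learner 1 receives

$$f_0(\theta)-\frac14\langle\zeta_t,y\rangle+\frac{\chi_t-\varpi}{8}\|\theta\|^2+\chi_tg_\sigma(\theta),$$

where $\zeta_t$ is uniform on $\{\pm1\}^2$ and $\chi_t$ is Bernoulli with mean $\varpi$, all independently. As $\|\nabla^2g_\sigma\|\le1/8$, these losses are convex for both values of $\chi_t$, and they satisfy Assumption 2 for large $T$. For each choice of the parameters, the data follow Model I.

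**2) The minimizer reveals a sign.** Let $\Sigma_t=\sum_{s\le t}\zeta_s$ and $N_t=\sum_{s\le t}\chi_s$. Up to an additive constant,

$$S_t=tf_0-\frac{\langle\Sigma_t,y\rangle}{4m}+\frac{N_t-\varpi t}{8m}\|\theta\|^2+\frac{N_t}mg_\sigma.$$

The sum of the first two terms has zero gradient at

$$z_t=(y_t,\varphi(y_t)),\qquad y_t=\frac{\sqrt T\,\Sigma_t}{16mt}.$$

Call $t\in(T,2T]$ *good* if $\|y_t\|\le1/4$, if $|N_t-\varpi t|\le ah\varpi t/4$, and if $z_t$ is within $h/8$ of a grid site $v(t)$.

The first condition fails with probability at most $1/8$, since $\mathbb E\|y_t\|^2\le1/128$. The second fails with probability at most $16/(a^2Nh^2)$, which tends to zero. The random shift makes the third hold with a fixed positive probability, independently of the first two. Thus, for large $T$, each $t$ is good with probability at least a constant $c_1>0$ that does not depend on $c_0$.

At a good time, $S_t$ is $(\varpi t/4)$-strongly convex in $\|\cdot\|_\Omega$, and $\|\nabla S_t(z_t)\|\le ah\varpi t/2$. Its minimizer $\theta_t^*$ is therefore within $2ah\le h/8$ of $z_t$. So $\theta_t^*$ is interior to $\Theta$ and lies where the bump at $v(t)$ is linear.

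Put $R(\theta)=x_{n-2}-\varphi_{n-2}(y)$. Stationarity in the last coordinate gives

$$\varpi t\,R(\theta_t^*)+\frac{N_t-\varpi t}{4m}\langle e_n,\theta_t^*\rangle+\frac{N_t}{4m}ah\,\sigma_{v(t)}=0.$$

It follows that $-\sigma_{v(t)}R(\theta_t^*)\ge ah/(8m)$. The function $R$ is $2$-Lipschitz in $\|\cdot\|_\Omega$. Hence, whenever $-\operatorname{sign}R(\theta_t)$ is a wrong guess of $\sigma_{v(t)}$, strong convexity gives

$$S_t(\theta_t)-S_t^*\ge cNh^2.\tag{16}$$

**3) The visits are spread out.** Let $o_v$ be the fraction of times $t\in(T,2T]$ that are good and have $v(t)=v$. We show that

$$\mathbb E\sum_vo_v^2\le Ch^n\ln^nT.\tag{17}$$

Fix $y,y'$ at distance $d>0$. Then

$$\varphi_j(y)-\varphi_j(y')=\frac{\sin u\,\cos\phi'}{2n},\qquad u=\tfrac12\langle\omega_j,y-y'\rangle,$$

where $\phi'$ is uniform modulo $2\pi$ and independent of $u$. Given $u$, this difference is at most $h$ in absolute value with probability at most $\min\{1,Ch/|\sin u|\}$.

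The density of $u$ is at most $C/(\Omega d)$ and is supported in $[-\Omega d,\Omega d]$. Modulo $\pi$, it is therefore at most $C(1+1/(\Omega d))$. Integrating bounds the unconditional probability by $C(h+h^{n'/2}/d)\ln T$.

The coordinates $j$ are independent. So $(y,\varphi(y))$ and $(y',\varphi(y'))$ are within $h$ of each other with probability at most $C\,\Gamma(d)\ln^{n-2}T$, where

$$\Gamma(d)=\mathbf 1_{\{d\le h\}}\min\{1,\ h+h^{n'/2}/d\}^{n-2},\qquad\Gamma(0)=1.$$

Integration in polar coordinates gives $\int_{\mathbb R^2}\Gamma(\|y\|)\,dy\le Ch^n\ln T$. Indeed, for $n\ge4$ the singular term contributes at most $C(h^{n/2})^2\ln T$. For $n=3$ it contributes at most $Ch^2\cdot h$.

The walk $(y_t)$ is independent of $\varphi$. Given $y_s$ with $s<t$, the point $y_t$ lies on a square lattice of spacing at least $c/\sqrt T$, and each site has probability at most $C/(t-s)$. Since $\Gamma$ is nonincreasing, comparing the lattice sum with the integral yields

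$$\mathbb P\big[\|z_t-z_s\|\le h\big]\le\frac{C\ln^{n-2}T}{t-s}\big(1+Th^n\ln T\big).$$

Sum over all pairs $s<t$, add the diagonal terms, and divide by $T^2$. Since $Th^n\ge1$, this proves (17).

**4) Conclusion.** Condition on all randomness in the construction except $\sigma$. This fixes the good times, their sites, and the positions of the $N_{2T}$ records that depend on $\sigma$. Apply Lemma 5 and (16), and then take expectations:

$$\frac1T\sum_{t=T+1}^{2T}\mathbb E\big[S_t(\theta_t)-S_t^*\big]\ge cNh^2\Big(\frac{c_1}2-\mathbb E\sum_vo_v\iota_v\Big).$$

Since $N\ge1$, we have $\mathbb EN_{2T}^p\le CN^p$. The Cauchy–Schwarz inequality and (17) give

$$\mathbb E\sum_vo_v\iota_v\le C\big(h^n(N\epsilon)^p\ln^nT\big)^{1/2}\le C\sqrt{c_0}.$$

Choose $c_0$ so that this is at most $c_1/4$. Some fixed choice of the parameters and some $t\in(T,2T]$ then satisfy $\mathbb E\,\mathrm{Reg}_t(\theta_t)\ge cNh^2/T$. Substituting (15) proves the theorem. ∎

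### E. Proof of Theorem 3 for $n>2p$

**1) An anisotropic grid.** Let $r$ attain the minimum in (1). For a large integer $u$, put

$$w_j=u^{2^{\min\{j-1,r\}}},\qquad M=\prod_{j=1}^nw_j,\qquad\bar L=uM=w_n^{\,n+1-r}.$$

Direct calculation gives

$$w_j\le u\prod_{i<j}w_i,\qquad M/w_n^{2p}=\bar L^{\,q}.\tag{18}$$

Let $\mathcal V=\prod_j\{0,\dots,w_j-1\}$ and $W=\sqrt n\operatorname{diag}(w_1,\dots,w_n)$. For independent uniform signs $(\sigma_v)_{v\in\mathcal V}$, define

$$\Phi_\sigma(z)=\tfrac12\|z\|^2+\sum_{v\in\mathcal V}\sigma_v\psi(z-v),\qquad l_\sigma(\theta)=\frac{\Phi_\sigma(W\theta)}{2nw_n^2}.$$

The Hessian of $\Phi_\sigma$ has eigenvalues in $[1/2,3/2]$, and $\|\nabla\Phi_\sigma(z)\|\le\|z\|+1/4$. Hence $l_\sigma$ satisfies Assumption 2. Set

$$N=\big\lfloor(M/8)^{1/p}/\epsilon\big\rfloor,\qquad\alpha=\frac{N}{2mnw_n^2}\asymp\frac{\bar L^{\,q/p}}{\epsilon}.$$

**2) The streams.** All losses up to time $T$ are zero. During the next $N$ steps, learner 1 receives $l_\sigma$ and the others receive zero. Afterwards, all learners receive linear losses, independent of $\sigma$, such that for every $v\in\mathcal V$ there is a time $t_v$ with

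$$S_{t_v}(\theta)=\alpha\big(\Phi_\sigma(W\theta)-\langle v,W\theta\rangle\big)\tag{19}$$

up to an additive constant.

To achieve this, traverse $\mathcal V$ from the origin in back-and-forth order, with the first coordinate varying fastest. A unit move in coordinate $j$ takes $\lceil\alpha\sqrt n\,w_j\rceil$ steps. By (18), the number of such moves is at most $\prod_{i\ge j}w_i\le\bar L/w_j$. The total duration after time $T$ is therefore at most

$$N+M+n^{3/2}\alpha\bar L\le C\bar L^{\,1+q/p}/\epsilon.$$

Choose the largest $u$ for which the right side is at most $T$, and pad the streams with zero losses. Then every $t_v$ lies in $(T,2T]$, and $\bar L\asymp(\epsilon T)^{p/(p+q)}$. In particular, $\alpha/T\asymp\mathcal R_T$.

**3) Conclusion.** The minimizer of (19) satisfies $W\theta=v-a\sigma_ve_n$ and belongs to $\Theta$. Guess $\sigma_v$ by the sign of $\langle e_n,v-W\theta_{t_v}\rangle$. If the guess is wrong, the strong convexity of $\Phi_\sigma$ gives

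$$S_{t_v}(\theta_{t_v})-S_{t_v}^*\ge\alpha a^2/4.$$

By Lemma 5, $\sum_v\iota_v^2\le M/16$. Some site $v$ thus has $\iota_v\le1/4$, and its guess errs with probability at least $1/4$. Fixing a suitable $\sigma$ gives

$$\mathbb E\,\mathrm{Reg}_{t_v}(\theta_{t_v})\ge\frac{\alpha a^2}{32T}\ge c\,\mathcal R_T.\qquad∎$$
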